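# Sharp integrability conditions for the Fourier distribution of eigenvectors in preconditioned Landweber iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brianzi, Di Benedetto and Estatico showed that the eigenvectors of $D_nA_n^*A_n$ are distributed like the Fourier vectors when $A_n$ is a two-level Toeplitz matrix with a continuous generating function $a$ and $D_n$ is a regularizing circulant preconditioner. We prove this for square or tall $d$-level Toeplitz matrices and arbitrary uniformly bounded circulants $D_n$, assuming only that $|a|^2\log^{d-1}(e+|a|)$ is integrable. For square matrices and the usual filtered preconditioners, this class is the largest possible among rearrangement-invariant Banach function spaces. In particular, $L^2$ is enough for one level but not for two. In the same sense, the exact class is $L^{2s}\log^{d-1}L$ for $s$ steps of the Landweber method and $L\log^{d-1}L$ for the Toeplitz matrix itself. The last result disproves the expected two-level extension of the $L^1$ theorem of Zamarashkin and Tyrtyshnikov.

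**Keywords:** Landweber method, multilevel Toeplitz matrices, circulant preconditioners, eigenvector distribution, Zygmund classes.

**AMS SC:** 15B05, 15A18, 65F08, 65F22, 42B05.

## 1 Introduction

A space-invariant blur acts on an image by convolution with a point spread function (PSF). Discretization with zero boundary conditions gives a model $g=A_nf_*+\omega$, where $\omega$ is noise and $A_n$ is a multilevel Toeplitz matrix with $N$ columns. The samples of the PSF are the Fourier coefficients of a *generating function* $a$. With a circulant preconditioner $D_n$, the Landweber method reads

$$f_{s+1}=f_s+\tau D_nA_n^*(g-A_nf_s),$$

and $s$ steps multiply the difference from a least squares solution by

$$(I-\tau M_n)^s,\qquad M_n=D_nA_n^*A_n. \tag{1}$$

Since the work of Hanke, Nagy and Plemmons [12], regularizing preconditioners have been designed frequency by frequency, so as to accelerate the signal and leave the noise alone (see [5, 6] for later developments). This design presupposes that $M_n$ approximately preserves the direction of a Fourier vector.

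One says that the eigenvectors of a matrix sequence are *distributed like the Fourier vectors* when all but $o(N)$ of these vectors have a small eigenvector residual. Zamarashkin and Tyrtyshnikov [18] proved this property for one-level Toeplitz matrices with $a\in L^1$. Brianzi, Di Benedetto and Estatico obtained it for two levels and $a\in L^2$ [3, Lemma 4.1], using a Frobenius norm estimate from [17], and considered the two-level $L^1$ statement likely to hold. Their main result [3, Theorem 4.1] is the same property for $M_n$, with two levels and continuous $a$.

The Frobenius norm argument adapts easily to bounded $a$, but we know of no earlier determination of how much integrability is needed for $M_n$. Asymptotic formulas for individual eigenvectors require special generating functions [2]. The theory of generalized locally Toeplitz sequences [7, 8] covers products, preconditioners and $L^1$ generating functions. However, it disregards perturbations of rank $o(N)$, whereas a perturbation of rank one can make every residual large.

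In this paper we find the exact condition for any number $d$ of levels. Let $L^p\log^{d-1}L$ be the class of functions for which $|a|^p\log^{d-1}(e+|a|)$ is integrable. Table 1 compares our results with the earlier statements.

| Matrix | Earlier sufficient condition | Exact class, $d$ levels |
|---|---|---|
| Toeplitz matrix $T_n(a)$ | $L^1$ for $d=1$ [18]; $L^2$ for $d=2$ [3] | $L\log^{d-1}L$ |
| $M_n$ | continuity, $d=2$ [3] | $L^2\log^{d-1}L$ |
| $(I-\tau M_n)^s$, with $s\ge1$ and $\tau>0$ fixed | – | $L^{2s}\log^{d-1}L$ |

*Table 1: Conditions for the eigenvectors to be distributed like the Fourier vectors.*

More precisely, we prove three things.

- *Sufficiency.* The last column suffices for all uniformly bounded circulants $D_n$ and all $A_n$ whose row indices include the column indices (Theorem 3.1).
- *Necessity.* For square matrices and the filtered preconditioners of [3], every rearrangement-invariant Banach function space not contained in the stated class contains a counterexample with a real PSF. Along a subsequence, all but $o(N)$ of its residuals tend to infinity (Theorems 4.1 and 4.2).
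- *Uniformity.* If, in the setting of the first item, $a$ is continuous, there are no exceptional Fourier vectors at all (Proposition 2.1).

The proofs borrow several ideas from harmonic analysis. We estimate Toeplitz products by Poisson averages of their generating functions, as is done for operators on the Hardy space [19]. Rectangular matrices are handled by the square function for equal frequency intervals [14]. The counterexamples use random translates in the spirit of Stein [16], and the lattice count behind Smythe's strong law for multidimensional arrays [15]. The class $L\log L$ is also known to govern convergence in measure of double Fourier series [9, 10, 13]. The step specific to our problem is the construction of Toeplitz perturbations of rank four that leave the preconditioner exactly unchanged.

Section 2 fixes the setting and treats continuous generating functions (§2.2). Sufficiency is proved in §3 and necessity in §4, while §5 discusses the scope of the results.

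## 2 Preconditioned matrices and Fourier vectors

Let $n=(n_1,\dots,n_d)$ with all $n_l\ge2$, and put

$$N=n_1\cdots n_d,\qquad n_{\min}=\min_l n_l,\qquad I_n=\prod_{l=1}^d\{0,\dots,n_l-1\}.$$

By $n\to\infty$ we mean $n_{\min}\to\infty$. Integrals and convolutions on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ refer to normalized Lebesgue measure, and $\hat a(h)$ denotes a Fourier coefficient. Positive constants $C$, and those implicit in $\asymp$, depend only on $d$ and on the exponents $p,s,t$ in use.

A *box* is a product of $d$ finite intervals of integers. For each $n$ choose any box $R_n\supseteq I_n$, and for $a\in L^1(\mathbb T^d)$ set

$$A_n(a)=\big(\hat a(h-h')\big)_{h\in R_n,\ h'\in I_n}.$$

When $R_n=I_n$ we write $T_n(a)$. Some condition on the rows is unavoidable: if $a=1$ and only half of the rows are kept, then $A_n^*A_n$ is a coordinate projection for which every Fourier vector has residual $1/2$.

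We identify a vector $(f_h)$ with the trigonometric polynomial $\sum_hf_he^{\mathrm ih\cdot x}$, so that the Euclidean norm $\|f\|_2$ is the $L^2$ norm. If $P_R$ retains the Fourier coefficients indexed by $R$, then

$$A_n(a)f=P_{R_n}(af),\qquad A_n(a)^*f=P_{I_n}(\bar af).\tag{2}$$

Since $A_n(1)^*A_n(1)=I$, for every constant $c$ we have

$$A_n(a)^*A_n(a)-|c|^2I=A_n(a)^*A_n(a-c)+A_n(a-c)^*A_n(c).\tag{3}$$

### 2.1 Filters and discrepancies

The Fourier vectors are

$$q_k=N^{-1/2}\big(e^{-\mathrm ih\cdot\theta_k}\big)_{h\in I_n},\qquad \theta_k=\Big(\frac{2\pi k_1}{n_1},\dots,\frac{2\pi k_d}{n_d}\Big),$$

where the index $k$ is taken modulo $n$. We have $|q_k(x)|^2=K_n(x-\theta_k)$, where $K_n$ is the product Fejér kernel; thus $0\le K_n\le N$ and $\int K_n=1$.

A multilevel circulant is a matrix $D_n=\sum_k\lambda_k^Dq_kq_k^*$. The optimal circulant approximation [4] of $T_n(a)$ has the eigenvalues

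$$c_k=c_k(a)=q_k^*T_n(a)q_k=\int a(x)K_n(x-\theta_k)\,dx.\tag{4}$$

Throughout,

$$M_n=D_nA_n(a)^*A_n(a),\qquad \sigma_k=\lambda_k^D|c_k|^2.$$

Our positive results allow arbitrary bounded $\lambda_k^D$. The negative ones concern the following preconditioners.

**Definition 2.1** A bounded Borel function $\mathcal F:[0,\infty)\to[0,\infty)$ is an *admissible filter* if, for some $t_0\ge0$, it has a positive lower bound on every compact subset of $[t_0,\infty)$. The associated preconditioner is given by $\lambda_k^D=\mathcal F(|c_k|^2)$.

All eight filters of [3, §2.1] are admissible, with $t_0$ equal to the truncation parameter. So is $\mathcal F\equiv1$, which means no preconditioning.

**Definition 2.2** [18, 3] Nonnegative numbers indexed by $n$ and $k$ are *clustered at zero* if, for every $\epsilon>0$, only $o(N)$ of them exceed $\epsilon$ as $n\to\infty$. The eigenvectors of $N\times N$ matrices $B_n$ are *distributed like the Fourier vectors* if the discrepancies

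$$r_k(B_n)=\|(I-q_kq_k^*)B_nq_k\|_2=\min_{\lambda\in\mathbb C}\|B_nq_k-\lambda q_k\|_2$$

are clustered at zero.

### 2.2 A first estimate: continuous generating functions

Under the hypothesis of [3], an elementary argument removes the exceptional indices. Let $\omega_a$ be the modulus of continuity of $a$.

**Proposition 2.1** *If $a$ is continuous and $D_n$ is circulant, then*

$$\max_k\|M_nq_k-\sigma_kq_k\|_2\le C\,\|D_n\|_2\,\|a\|_\infty\,\omega_a\big(n_{\min}^{-1/2}\big).$$

*Proof.* Apply (3) with $c=c_k$ to $q_k$. By (2) and $|c_k|\le\|a\|_\infty$,

$$\|M_nq_k-\sigma_kq_k\|_2\le2\|D_n\|_2\|a\|_\infty\Big(\int|a(x)-c_k|^2K_n(x-\theta_k)\,dx\Big)^{1/2}.$$

By (4), the integral can only increase if $c_k$ is replaced by $a(\theta_k)$. Now use $\omega_a(|x|)\le(1+|x|/\delta)\,\omega_a(\delta)$ with $\delta=n_{\min}^{-1/2}$, together with $\int_{[-\pi,\pi]^d}|x|^2K_n(x)\,dx\le C/n_{\min}$. ∎

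The order $n_{\min}^{-1/2}$ cannot be improved even for trigonometric polynomials. For $a=e^{\mathrm ix_1}$, the matrix $I-T_n(a)^*T_n(a)$ is the projection onto one face of $I_n$, and all discrepancies of $T_n(a)^*T_n(a)$ equal $\sqrt{n_1-1}/n_1$. This example also shows that the boundary correction need not be confined to the corners, as it is in the preprint statement of [3, Lemma 4.2]. We do not use that lemma.

## 3 Eigenvector distribution: unbounded generating functions

When $a$ is unbounded, the spectral norm of $A_n(a)$ is too large to be useful. We replace it by a local size of $a$ near $\theta_k$, and then count the indices for which this size is large.

### 3.1 Norms localized at a frequency

Put $\rho_l=1-1/n_l$ and

$$\kappa_k(x)=\prod_{l=1}^d\frac{\sqrt{1-\rho_l^2}}{1-\rho_le^{\mathrm i(x_l-\theta_{k,l})}},\qquad w=|\kappa_0|^2,\qquad d\mu_k=w(x-\theta_k)\,dx.$$

The functions $w$ and $w*w$ are product Poisson kernels with radii $\rho_l$ and $\rho_l^2$. Hence $\mu_k$ is a probability measure and

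$$w(x)\asymp(w*w)(x)\asymp\prod_l\frac{n_l}{(1+n_l|x_l|)^2},\qquad x\in[-\pi,\pi]^d.\tag{5}$$

It follows that

$$K_n\le Cw,\qquad \frac1N\sum_jw(x-\theta_j)\le C,\qquad w(x+y)\le Cw(x)\ \text{ if all }|y_l|\le\frac{\pi}{n_l}.\tag{6}$$

For $\phi\in C_c^\infty(\mathbb R)$, the trivial bound and two summations by parts give

$$\Big|\sum_{h\in\mathbb Z}\phi(h/m)e^{\mathrm ihx}\Big|\le \frac{C_\phi\, m}{(1+m|x|)^{2}},\qquad m\ge1,\ |x|\le\pi.\tag{7}$$

Fix a real even $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-1,1]$, and define a trigonometric polynomial $V$ by $\hat V(h)=\prod_l\chi(h_l/n_l)$. Then $|V|\le Cw$, and $\hat V=1$ on $I_n-I_n$.

Vectors will be measured by

$$\|f\|_{t,k}=\|f/\kappa_k\|_{L^t(\mu_k)},\qquad 1<t\le\infty.$$

These norms increase with $t$, and

$$\|f\|_{2,k}=\|f\|_2,\qquad \|q_k\|_{\infty,k}\le C.\tag{8}$$

Generating functions will be measured by

$$[a]_{p,k}=\big\|(w*|a|^p)^{1/p}\big\|_{L^{2p}(\mu_k)},\qquad 1\le p<\infty.$$

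By Minkowski's inequality this is a norm on $L^p$, and $[1]_{p,k}=1$. From (4)–(6) and Jensen's inequality,

$$|c_k(a)|\le C\int|a(x)|\,(w*w)(x-\theta_k)\,dx=C\int (w*|a|)\,d\mu_k\le C[a]_{p,k}.\tag{9}$$

Applying this to $a-c$, we obtain

$$[a-c_k(a)]_{p,k}\le C[a-c]_{p,k}\qquad\text{for every constant }c.\tag{10}$$

The next lemma is a classical weighted inequality; we include the proof to show that the constant is uniform. It rests on two standard theorems [11]. By the theorem of M. Riesz, the projection $P_+$ onto nonnegative frequencies is bounded on $L^t(\mathbb T)$ for $1<t<\infty$. By the theorem of Marcinkiewicz and Zygmund, a bounded linear operator on any $L^t$ space extends to $\ell^2$-valued functions, with a bound depending only on $t$ and its norm.

**Lemma 3.1** *Let $1<t<\infty$. For any finite family of boxes $J_\nu$ and trigonometric polynomials $f_\nu$,*

$$\Big\|\Big(\sum_\nu|P_{J_\nu}f_\nu|^2\Big)^{1/2}\Big\|_{t,k}\le C\,\Big\|\Big(\sum_\nu|f_\nu|^2\Big)^{1/2}\Big\|_{t,k}.$$

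*Proof.* First let $d=1$. Write $\zeta=e^{\mathrm ix}$, $\zeta_0=\rho_1e^{\mathrm i\theta_k}$ and $\beta(\zeta)=(\zeta-\zeta_0)/(1-\bar\zeta_0\zeta)$. The map $\beta$ is a diffeomorphism of the circle that carries $\mu_k$ to Lebesgue measure. Thus $Uf=\kappa_k\cdot(f\circ\beta)$ is invertible and $\|Uf\|_{t,k}=\|f\|_{L^t}$.

For $h\ge0$ the function $\kappa_k\beta^h$ is analytic in the disk, while $\kappa_k\beta^{-h-1}=\overline{\zeta\kappa_k\beta^h}$ has only negative frequencies. Therefore $P_+U=UP_+$, and $P_+$ is bounded for $\|\cdot\|_{t,k}$ with the Riesz constant. It is then bounded on $\ell^2$-valued functions as well.

The projection onto an interval is a difference of two operators $e^{\mathrm ihx}P_+e^{-\mathrm ihx}$. Multiplying each component by its own exponential does not change the pointwise $\ell^2$ norm, so the case $d=1$ follows. For general $d$, apply this case in one variable at a time, since $|\kappa_k|^{2-t}dx$ is a product measure. ∎

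### 3.2 The residual of a single Fourier vector

We now follow a vector through the factors of $M_n$. A circulant leaves the exponent $t$ unchanged, while a pair of Toeplitz factors adds $1/p$ to its reciprocal.

**Lemma 3.2** *Let $f\in\mathbb C^{I_n}$.*

*(i) If $D$ is circulant and $2\le t<\infty$, then $\|Df\|_{t,k}\le C\|D\|_2\|f\|_{t,k}$.*

*(ii) Let $a,b\in L^p$ with $2\le p<\infty$, and let $1/t'=1/t+1/p\le1/2$, where $2<t\le\infty$. Then*

$$\|A_n(b)^*A_n(a)f\|_{t',k}\le C\,[a]_{p,k}\,[b]_{p,k}\,\|f\|_{t,k}.$$

*Proof.* (i) Comparing entries shows that $D=T_n(b)$ for

$$b=\frac1N\sum_j\lambda_j^D\,V(\cdot-\theta_j).$$

By (6), $\|b\|_\infty\le C\|D\|_2$. Apply Lemma 3.1 to $Df=P_{I_n}(bf)$.

(ii) For $\nu\in\mathbb Z^d$ write $n\nu=(n_1\nu_1,\dots,n_d\nu_d)$. Partition $R_n$ into the nonempty boxes $J_\nu=R_n\cap(I_n+n\nu)$, and put

$$a_\nu(x)=\int a(x-y)V(y)e^{\mathrm i(n\nu)\cdot y}\,dy,\qquad Sa=\Big(\sum_\nu|a_\nu|^2\Big)^{1/2}.$$

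Define $b_\nu$ and $Sb$ in the same way. Since $\hat a_\nu(h)=\hat a(h)\hat V(h-n\nu)$ equals $\hat a(h)$ on $J_\nu-I_n$, we have

$$A_n(b)^*A_n(a)f=P_{I_n}\Big(\sum_\nu\overline{b_\nu}\,P_{J_\nu}(a_\nu f)\Big).\tag{11}$$

For fixed $x$, the number $a_\nu(x)$ is the Fourier coefficient of index $-n\nu$ of

$$G(y)=\frac1N\sum_ja(x-y-\theta_j)V(y+\theta_j).$$

By the Cauchy–Schwarz inequality and (6),

$$|G(y)|^2\le \frac CN\sum_j|a(x-y-\theta_j)|^2\,w(y+\theta_j).$$

Bessel's inequality therefore gives $(Sa)^2\le C\,w*|a|^2$. Since $p\ge2$, Jensen's inequality yields

$$\|Sa\|_{L^{2p}(\mu_k)}\le C[a]_{p,k},\tag{12}$$

and likewise for $b$.

Let $1/t''=1/t+1/(2p)$. Applying Lemma 3.1 and Hölder's inequality twice to (11), with the Cauchy–Schwarz inequality in $\nu$, we find

$$\begin{aligned}
\|A_n(b)^*A_n(a)f\|_{t',k}&\le C\|Sb\|_{L^{2p}(\mu_k)}\Big\|\Big(\sum_\nu|P_{J_\nu}(a_\nu f)|^2\Big)^{1/2}\Big\|_{t'',k}\\
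&\le C\|Sb\|_{L^{2p}(\mu_k)}\|Sa\|_{L^{2p}(\mu_k)}\|f\|_{t,k}.
\end{aligned}$$

The claim follows from (12). ∎

**Lemma 3.3** *For every $n$ and $k$, and every $a\in L^1$,*

$$\|T_n(a)q_k-c_kq_k\|_2\le C[a-c_k]_{1,k}.\tag{13}$$

*If $s\ge1$ is an integer, $a\in L^{2s}$ and $D_n$ is circulant, then*

$$\|M_n^sq_k-\sigma_k^sq_k\|_2\le C\|D_n\|_2^s\,[a]_{2s,k}^{2s-1}\,[a-c_k]_{2s,k}.\tag{14}$$

*Proof.* The vector in (13) is $P_{I_n}\big((V*(a-c_k))\,q_k\big)$. The bound follows from $|V|\le Cw$ and $K_n\le Cw$.

For (14), put $p=2s$ and abbreviate $[\cdot]=[\cdot]_{p,k}$. Let

$$f=(M_n-\sigma_kI)q_k=D_n\big(A_n(a)^*A_n(a)-|c_k|^2I\big)q_k.$$

By (3), (8), (9) and Lemma 3.2,

$$\|f\|_{p,k}\le C\|D_n\|_2\,[a]\,[a-c_k].$$

Repeated use of Lemma 3.2 then gives

$$\|M_n^{\nu}f\|_{p/(\nu+1),k}\le C\|D_n\|_2^{\nu+1}[a]^{2\nu+1}[a-c_k],\qquad 0\le \nu\le s-1.$$

All the exponents $p/(\nu+1)$ are at least $2$, so the same bounds hold in the Euclidean norm. Finally,

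$$M_n^sq_k-\sigma_k^sq_k=\sum_{\nu=0}^{s-1}\sigma_k^{s-1-\nu}M_n^{\nu}f,$$

and $|\sigma_k|\le C\|D_n\|_2[a]^2$ by (9). ∎

### 3.3 Counting the exceptional frequencies

Set

$$\Psi(u)=u\log^{d-1}(e+u),\qquad \langle z\rangle=\prod_l\max(1,|z_l|)\quad(z\in\mathbb Z^d).$$

The function $\Psi$ is convex on $[0,\infty)$, and $\Psi(2^\nu u)\le2^\nu(1+\nu)^{d-1}\Psi(u)$ for $\nu\ge0$. Moreover, $a\in L^p\log^{d-1}L$ exactly when $\Psi(|a|^p)$ is integrable. The logarithm enters through the elementary divisor estimate

$$\#\{z\in\mathbb Z^d:\langle z\rangle\le u\}\asymp\#\{z\in\{1,2,\dots\}^d:\langle z\rangle\le u\}\asymp\Psi(u),\qquad u\ge1.\tag{15}$$

Both sets are empty for $u<1$.

**Lemma 3.4** *For $1\le p<\infty$, $a\in L^p$ and $\epsilon>0$,*

$$\frac1N\,\#\{k:[a]_{p,k}>\epsilon\}\le C\int\Psi\big(|a|^p/\epsilon^p\big)\,dx.$$

*Proof.* By homogeneity we may take $\epsilon=1$. Put $u_j=(w*|a|^p)(\theta_j)$, and divide the torus into the cells $|x_l-\theta_{j,l}|\le\pi/n_l$. On the $j$-th cell we have $w*|a|^p\le Cu_j$ by (6). By (5), this cell has $\mu_k$-measure at most $C\langle j-k\rangle^{-2}$, where $j-k$ is represented by its residues of least absolute value. Hence

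$$[a]_{p,k}^{2p}\le C\sum_j\frac{u_j^2}{\langle j-k\rangle^{2}}.$$

If a sum of nonnegative terms exceeds $1$, it is still at least $1$ after each term is truncated at $1$. Summing over $k$, we obtain

$$\#\{k:[a]_{p,k}>1\}\le C\sum_j\sum_{z\in\mathbb Z^d}\min\Big(1,\frac{u_j^2}{\langle z\rangle^{2}}\Big).$$

Split the inner sum into the ranges $\langle z\rangle\le u_j$ and $2^{\nu-1}u_j<\langle z\rangle\le2^\nu u_j$, $\nu\ge1$. By (15), it is at most

$$C\sum_{\nu\ge0}4^{-\nu}\Psi(2^\nu u_j)\le C\Psi(u_j).$$

Jensen's inequality gives $\Psi(u_j)\le\big(w*\Psi(|a|^p)\big)(\theta_j)$. Summing over $j$ and using (6) completes the proof. ∎

We can now prove the distribution theorem.

**Theorem 3.1** *Let $d\ge1$, let $R_n\supseteq I_n$ be arbitrary boxes, and let $D_n$ be circulants with $\sup_n\|D_n\|_2<\infty$.*

*(i) If $Q$ is a polynomial of degree $s\ge1$ and $a\in L^{2s}\log^{d-1}L$, then the numbers*

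$$\|Q(M_n)q_k-Q(\sigma_k)q_k\|_2$$

*are clustered at zero. In particular, the eigenvectors of $M_n$ are distributed like the Fourier vectors whenever $a\in L^2\log^{d-1}L$.*

*(ii) If $a\in L\log^{d-1}L$, then the numbers $\|T_n(a)q_k-c_kq_k\|_2$ are clustered at zero.*

*Proof.* Let $a\in L^p\log^{d-1}L$. We first show that the numbers $[a-c_k]_{p,k}$ are clustered at zero.

Fix $\epsilon,\eta>0$. Since $u\mapsto\Psi(u^p)$ is doubling, truncation followed by Lusin's theorem provides a continuous $b$ with

$$\int\Psi\big(|a-b|^p/\epsilon^p\big)\,dx<\eta.$$

By (10),

$$[a-c_k]_{p,k}\le C[a-b]_{p,k}+C[b-b(\theta_k)]_{p,k}.$$

Lemma 3.4 gives $[a-b]_{p,k}\le\epsilon$ except for at most $C\eta N$ indices. Jensen's inequality gives

$$[b-b(\theta_k)]_{p,k}^{2p}\le\int|b(x)-b(\theta_k)|^{2p}\,(w*w)(x-\theta_k)\,dx.$$

The right side tends to zero uniformly in $k$, because $w*w$ is an approximate identity. As $\epsilon$ and $\eta$ are arbitrary, the clustering follows. With $p=1$, estimate (13) now proves (ii).

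By Lemma 3.4 again, the proportion of indices with $[a]_{p,k}>\Lambda$ is at most $C\int\Psi(|a|^p/\Lambda^p)$. This bound is independent of $n$ and tends to zero as $\Lambda\to\infty$. Hence the products $[a]_{p,k}^{p-1}[a-c_k]_{p,k}$ are also clustered at zero.

With $p=2s$, estimate (14) proves (i) for the monomial of degree $s$. The classes $L^p\log^{d-1}L$ decrease as $p$ grows, so the same holds for the monomials of lower degree, and (i) follows by linearity. ∎

Taking $Q(\lambda)=(1-\tau\lambda)^s$ describes the matrix in (1). Up to residuals clustered at zero, it multiplies $q_k$ by $(1-\tau\lambda_k^D|c_k|^2)^s$. This is the Toeplitz counterpart of the componentwise formula obtained in [3, §2.2] for periodic boundary conditions.

## 4 Sharpness: the square Toeplitz case

In this section $R_n=I_n$, and the constructions use $n=(m,\dots,m)$, so that $N=m^d$.

Two difficulties arise. A large peak of $a$ may be damped by the filtered preconditioner, and the contributions of different peaks may cancel. We handle the first with peaks that do not affect the numbers $c_k$, and the second with random amplitudes.

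### 4.1 Perturbations that leave the preconditioner unchanged

Define

$$\psi(x)=\frac1{Nm}\sum_hh_1\hat V(h)e^{\mathrm ih\cdot x},\qquad y_j=\theta_j+\frac\pi m(0,1,\dots,1),$$

$$\psi_j(x)=\psi(x-y_j)+\psi(x+y_j),\qquad B_j=T_n(\psi_j).$$

The coefficients $\hat\psi_j(h)=2\cos(h\cdot y_j)\hat\psi(h)$ are real and odd in $h$, so $\psi_j$ takes purely imaginary values. By (7), $|\psi|\le Cw/N$. Hence, by (6), there is a constant $C_0=C_0(d)$ such that

$$\sum_j|\psi_j(x)|\le C_0,\qquad \int|\psi_j|\,dx\le\frac{C_0}N.\tag{16}$$

For an integer $L\ge3$, call $k$ *$L$-regular* if the distance from $k_1$ to $\frac m2\mathbb Z$ is at least $L+15$. The proportion of indices that are not $L$-regular is $O(L/m)$.

**Lemma 4.1** *(i) For all $j$ and $k$, $c_k(\psi_j)=0$.*

*(ii) Let $k$ be $L$-regular, $z\in\{3,\dots,L\}^d$ and $j=k+z$. Let $D$ be a circulant whose eigenvalues are real and at least $\delta>0$. Then, for every integer $s\ge1$,*

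$$r_k(B_j)\ge\frac1{C\langle z\rangle},\qquad r_k\big((DB_j^*B_j)^s\big)\ge\frac{\delta^s}{C\langle z\rangle}.$$

*Proof.* (i) The entries of $T_n(\psi(\cdot-y))$ are

$$\frac{h_1-h_1'}{Nm}\,e^{-\mathrm i(h-h')\cdot y}.\tag{17}$$

For $y=\pm y_j$, the quadratic form of this matrix at $q_k$ is a product over the levels. Its first factor is a multiple of

$$\sum_{h_1,h_1'=0}^{m-1}(h_1-h_1')\,\zeta^{h_1-h_1'},\qquad\text{where }\zeta^m=1.$$

This sum vanishes by antisymmetry if $\zeta=1$. Otherwise it vanishes because $\sum_{h_1}\zeta^{\pm h_1}=0$.

(ii) Consider the orthonormal vectors

$$u_h=N^{-1/2},\qquad v_h=\frac{h_1-(m-1)/2}{\sqrt{N(m^2-1)/12}}\qquad(h\in I_n).$$

Let $u^\pm$ and $v^\pm$ be obtained by multiplying their entries by $e^{\mp\mathrm ih\cdot y_j}$, and let $Z=[u^+,v^+,u^-,v^-]$. By (17),

$$B_j=\gamma\sum_\pm\big(v^\pm(u^\pm)^*-u^\pm(v^\pm)^*\big)=\gamma Z\Omega Z^*,\qquad \gamma=\frac{\sqrt{m^2-1}}{m\sqrt{12}}\ge\frac14,\tag{18}$$

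where $\Omega$ is a unitary matrix of order four.

We first bound $Z^*Z$ from below. An inner product between a column with sign $+$ and a column with sign $-$ has modulus at most

$$\Big|\frac1m\sum_{h_1=0}^{m-1}P(h_1)e^{2\mathrm ih_1\theta_{j,1}}\Big|,$$

where $P$ is a real polynomial of degree at most two with $|P|\le3$ on $[0,m-1]$. Its variation there is at most $12$, so summation by parts gives the bound $15/(m|\sin\theta_{j,1}|)$.

The distance from $j_1$ to $\frac m2\mathbb Z$ is at least $15$, whence $m|\sin\theta_{j,1}|\ge60$. These inner products are thus at most $1/4$ in modulus, and the eigenvalues of $Z^*Z$ are at least $1/2$. Let $\Pi$ be the orthogonal projection onto the range $\mathcal R$ of $Z$. By (18), both $B_j$ and $B_j^*$ map into $\mathcal R$, and for every $f$

$$\|B_jf\|_2\ge\tfrac18\|\Pi f\|_2,\qquad \|B_j^*B_jf\|_2\ge\tfrac1{64}\|\Pi f\|_2.\tag{19}$$

Next we estimate $\Pi q_k$. The existence of an $L$-regular index implies $L+15\le m/4$. We use the geometric sum and the identity $\sum_{h=0}^{m-1}h\zeta^h=m/(\zeta-1)$, valid for $\zeta^m=1\ne\zeta$. They give

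$$|q_k^*v^+|=\frac{\sqrt3}{\sqrt{m^2-1}\,\sin(\pi z_1/m)}\prod_{l=2}^d\frac1{m\sin\big(\pi(z_l+\frac12)/m\big)}\ge\frac{5^{-d}}{\langle z\rangle}.$$

The first factor is at most $1/z_1\le1/3$, and the others are at most $1$. The integer $k_1+j_1$ is also at distance at least $3$ from $m\mathbb Z$, so the same computation gives $|q_k^*v^-|\le1/3$. Moreover $q_k^*u^\pm=0$, since $k_1\not\equiv\pm j_1\pmod m$. As $\|\Pi q_k\|_2^2\le2\|Z^*q_k\|_2^2$, we obtain

$$\frac{5^{-d}}{\langle z\rangle}\le\|\Pi q_k\|_2\le\frac23.\tag{20}$$

For every $f\in\mathcal R$ we now have

$$\|(I-q_kq_k^*)f\|_2\ge\tfrac12\|f\|_2,\qquad \|(I-q_kq_k^*)Df\|_2\ge\tfrac\delta2\|f\|_2,\qquad \|\Pi Df\|_2\ge\delta\|f\|_2.$$

The first inequality follows from (20). The second follows from the first, because $D$ commutes with $q_kq_k^*$. The third follows from $f^*\Pi Df=f^*Df\ge\delta\|f\|_2^2$.

Combine these with (19). For the power $(DB_j^*B_j)^s$, use the third inequality in the first $s-1$ steps and the second in the last step. The result is

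$$r_k(B_j)\ge\tfrac1{16}\|\Pi q_k\|_2,\qquad r_k\big((DB_j^*B_j)^s\big)\ge\tfrac12(\delta/64)^s\|\Pi q_k\|_2,$$

and (20) completes the proof. ∎

### 4.2 Construction of the counterexamples

We next place peaks so that nearly every frequency lies close to a sufficiently high one. For $0\le\varphi\in L^1(\mathbb T^d)$, let $\varphi^\downarrow$ be its nonincreasing rearrangement on $(0,1]$.

**Lemma 4.2** *Let $p\ge1$, let $0\le\varphi\in L^1\setminus L^p\log^{d-1}L$, and let $\Lambda,\epsilon>0$. There is an integer $L\ge3$ such that, for all large $m$, the numbers*

$$\varphi^\downarrow(1/N),\ \varphi^\downarrow(2/N),\ \dots,\ \varphi^\downarrow(1)$$

*can be arranged as a family $(H_j)$, indexed modulo $n$, with the following property. For all but at most $\epsilon N$ indices $k$,*

$$H_{k+z}^p>\Lambda\langle z\rangle\quad\text{for some }z\in\{3,\dots,L\}^d.\tag{21}$$

*Proof.* Let $\pi_z$ be the measure of the set where $\varphi^p>\Lambda\langle z\rangle$. Then

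$$\sum_{z\in\{3,4,\dots\}^d}\pi_z=\int\#\big\{z\in\{3,4,\dots\}^d:\langle z\rangle<\varphi(x)^p/\Lambda\big\}\,dx.$$

Counting only the $z$ whose entries are multiples of $3$, we see from (15) and the hypothesis that this integral is infinite. Choose $L$ so that

$$\prod_{z\in\{3,\dots,L\}^d}(1-\pi_z)<\epsilon.$$

Arrange the $N$ numbers by a uniformly random permutation. As $m\to\infty$, the proportion of them whose $p$-th power exceeds $\Lambda\langle z\rangle$ tends to $\pi_z$. For $m>L$, condition (21) involves at most $L^d$ distinct positions. Sampling their values without replacement rather than with replacement changes any probability by at most $L^{2d}/N$.

The probability that (21) fails is independent of $k$, and it therefore tends to the product above. For large $m$ the expected number of failures is less than $\epsilon N$, so a suitable arrangement exists. ∎

Write $b\prec\varphi$ if

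$$\int\Phi(|b|)\,dx\le\int\Phi(\varphi)\,dx$$

for every convex $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$. This is the Hardy–Littlewood–Pólya relation. We treat two cases together:

- **(T)** $p=1$ and $W_n(a)=T_n(a)$. In this case put $t_0=0$.
- **(M)** $p=2s$ and $W_n(a)=Q\big(D_nT_n(a)^*T_n(a)\big)$. Here $Q$ is a fixed polynomial of degree $s\ge1$, and $D_n$ is obtained from $a$ by a fixed admissible filter $\mathcal F$, with $t_0$ as in Definition 2.1.

**Theorem 4.1** *In either case, let $0\le\varphi\in L^1\setminus L^p\log^{d-1}L$. There are a function $a\in L^1$ with real Fourier coefficients and integers $m_1<m_2<\cdots$ such that $a-\sqrt{t_0}\prec\varphi$ and, for $n=(m_\nu,\dots,m_\nu)$,*

$$\frac1N\,\#\{k:r_k(W_n(a))>\nu\}\longrightarrow1\qquad(\nu\to\infty).$$

*Proof.* Put $N_\nu=m_\nu^d$, $N_0=1$ and $\epsilon_\nu=2^{-\nu}/N_{\nu-1}$. We take

$$a=\sqrt{t_0}+\sum_{\nu\ge1}\epsilon_\nu b_\nu,\qquad b_\nu=\frac1{C_0}\sum_j\xi_{\nu,j}H_{\nu,j}\psi_{\nu,j}.$$

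Here $\psi_{\nu,j}$ is the function $\psi_j$ of order $m_\nu$, the family $(H_{\nu,j})_j$ is an arrangement of $\varphi^\downarrow(1/N_\nu),\dots,\varphi^\downarrow(1)$, and the $\xi_{\nu,j}$ are independent and uniform on $[0,1]$. The orders and arrangements are deterministic and will be chosen recursively.

*Size of $a$.* By (16) and convexity, for every $\Phi$ as above,

$$\int\Phi(|b_\nu|)\le\sum_j\Phi(H_{\nu,j})\int\frac{|\psi_{\nu,j}|}{C_0}\le\frac1{N_\nu}\sum_j\Phi(H_{\nu,j})\le\int\Phi(\varphi).$$

In particular $\|b_\nu\|_{L^1}\le\|\varphi\|_{L^1}$, and (16) also gives $\|b_\nu\|_\infty\le\varphi^\downarrow(1/N_\nu)$. Since $\sum_\nu\epsilon_\nu\le1$, the series converges in $L^1$, and convexity yields $a-\sqrt{t_0}\prec\varphi$. For every outcome, $a$ has real Fourier coefficients and constant real part $\sqrt{t_0}$.

*The preconditioner.* Fix $\nu$ and let $n=(m_\nu,\dots,m_\nu)$. By Lemma 4.1(i), $c_k(b_\nu)=0$ for every $k$. Thus $D_n$ does not depend on the variables $\xi_{\nu,j}$ of stage $\nu$.

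For $\nu'>\nu$, formula (4) and $K_n\le N_\nu$ give $\epsilon_{\nu'}|c_k(b_{\nu'})|\le2^{-\nu'}\|\varphi\|_{L^1}$. Consequently

$$\sqrt{t_0}\le|c_k(a)|\le U_\nu:=\sqrt{t_0}+\sum_{1\le\nu'<\nu}\varphi^\downarrow(1/N_{\nu'})+\|\varphi\|_{L^1}.$$

In case (M), the eigenvalues of $D_n$ are therefore at least

$$\delta_\nu=\inf\{\mathcal F(t):t_0\le t\le U_\nu^2\}>0.$$

Both $\epsilon_\nu$ and $\delta_\nu$ are determined by $m_1,\dots,m_{\nu-1}$.

*One discrepancy.* Suppose that $k$ is $L$-regular and that $H_{\nu,j}^p>\Lambda\langle z\rangle$ for some $j=k+z$ with $z\in\{3,\dots,L\}^d$. Condition on all the random variables except $\xi=\xi_{\nu,j}$. Then $D_n$ is fixed, and

$$T_n(a)=T'+\xi\beta B_j,\qquad \beta=\epsilon_\nu H_{\nu,j}/C_0,$$

with $T'$ fixed. Hence $(I-q_kq_k^*)W_n(a)q_k$ is a vector polynomial in $\xi$ of degree at most $p$.

Its coefficient of $\xi^p$ has norm $\beta\, r_k(B_j)$ in case (T). In case (M) the norm is $|Q_s|\,\beta^{2s}\,r_k\big((D_nB_j^*B_j)^s\big)$, where $Q_s$ is the leading coefficient of $Q$. By Lemma 4.1(ii), in both cases the norm is at least $\eta_\nu\Lambda$, where $\eta_\nu>0$ depends only on $d$, $Q$, $\epsilon_\nu$ and $\delta_\nu$.

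Project the polynomial onto the direction of this coefficient. We obtain a scalar polynomial of degree $p$ whose leading coefficient has modulus at least $\eta_\nu\Lambda$. Its modulus can be at most $\nu$ only if $\xi$ lies within $(\nu/(\eta_\nu\Lambda))^{1/p}$ of one of its $p$ roots. Removing the conditioning, we get

$$\mathbb P\{r_k(W_n(a))\le\nu\}\le2p\Big(\frac\nu{\eta_\nu\Lambda}\Big)^{1/p}.\tag{22}$$

*Choice of the parameters.* Given $m_1,\dots,m_{\nu-1}$, choose $\Lambda$ so that the right side of (22) is at most $2^{-\nu}$. Apply Lemma 4.2 with this $\Lambda$ and $\epsilon=2^{-\nu}$ to obtain $L$. Then choose $m_\nu$, larger than all earlier orders, so that the arrangement of Lemma 4.2 exists and at most $2^{-\nu}N_\nu$ indices fail to be $L$-regular. Use this arrangement as $(H_{\nu,j})_j$.

At stage $\nu$, the expected proportion of indices with $r_k(W_n(a))\le\nu$ is now at most $3\cdot2^{-\nu}$. These expectations are summable, so the proportions tend to zero almost surely. Any such outcome gives the required $a$. ∎

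When $t_0=0$, the function $a$ can also be taken real and even, so that $T_n(a)$ is real symmetric. This covers case (T), the Tikhonov filter and the unpreconditioned method. It suffices to replace $\psi_j$ by $\mathrm i\big(\psi(\cdot-y_j)-\psi(\cdot+y_j)\big)$. Properties (16) and Lemma 4.1(i) are unaffected, and (18) holds with a different unitary $\Omega$. The imaginary values of $\psi_j$ were used only to ensure $|c_k(a)|\ge\sqrt{t_0}$.

Finally, let $X$ be a rearrangement-invariant Banach function space on $\mathbb T^d$ in the sense of [1], such as a Lebesgue or Orlicz space. We use two standard facts [1, Chapter 2]: $L^\infty\subseteq X\subseteq L^1$, and $b\prec\varphi$ with $\varphi\in X$ implies $b\in X$.

**Theorem 4.2** *In either case (T) or (M), the eigenvectors of $W_n(a)$ are distributed like the Fourier vectors for every $a\in X$ if and only if*

$$X\subseteq L^p\log^{d-1}L.$$

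*The equivalence remains true if only functions with real Fourier coefficients are considered.*

*Proof.* Sufficiency is Theorem 3.1, since an admissible filter is bounded. If the inclusion fails, choose $0\le\varphi\in X$ outside $L^p\log^{d-1}L$. The function $a$ given by Theorem 4.1 belongs to $X$ and has real Fourier coefficients, and its discrepancies are not clustered at zero. ∎

## 5 Conclusions

For two-dimensional images, the continuity assumption in the theorem of Brianzi, Di Benedetto and Estatico can be replaced by

$$\int|a|^2\log(e+|a|)\,dx<\infty.$$

It cannot be replaced by $a\in L^2$, whichever of their filters is used. Thus a square-summable PSF always suffices for one-dimensional signals, but not for images. The same logarithm separates one level from two for the Toeplitz matrix itself: the $L^1$ theorem of Zamarashkin and Tyrtyshnikov fails for two levels, even for real symmetric matrices.

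The necessity results concern classes of generating functions and square matrices; we do not claim that every individual function outside the stated class is a counterexample. A summable PSF has a continuous generating function, and Proposition 2.1 then controls every Fourier vector. The statements on the Landweber method concern a fixed number of steps of the linear iteration, and the variant with a nonnegativity projection is not covered.
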